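# Sparsity of $l^q$ coefficient regularization learning with Gaussian kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the Gaussian kernel, $l^q$ coefficient regularization learns at an almost optimal rate for every $0<q<\infty$, so the main reason to prefer a small $q$ is sparsity. How many coefficients are actually nonzero, and how does this number depend on $q$? We determine its exact order in a parameter range that contains the almost optimal choices. For $m$ noisy samples in dimension $d$, an input density bounded above and below, and kernel width $\sigma$, the order is $\sigma^{-d}(\log m)^{d/2}$ for every $0<q\le1$. For every $q>1$ the number is $(1-o(1))m$. Thus the convex $l^1$ scheme is as sparse as the nonconvex ones up to a constant factor, and it combines a minimax learning rate with a minimal number of terms, both up to logarithms. With an extra logarithmic factor, the upper bound needs no assumption on the conditional law of the bounded outputs. It is nevertheless a consequence of independent sampling: outputs chosen after seeing all the inputs can force order $\sigma^{-2d}$ terms.

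## 1. Introduction

A learning scheme is judged by how well its estimator predicts and by how much the estimator costs to store and evaluate. For a kernel method, this cost is the number of kernel functions in the expansion. It is often proportional to the sample size, even for the support vector machine [13].

Coefficient regularization in the sample dependent hypothesis space [16] is meant to reduce this number. Let $G_\sigma(x,x')=\exp(-|x-x'|^2/\sigma^2)$. Given samples $(x_i,y_i)_{i=1}^m$, write $f_a=\sum_{i=1}^ma_iG_\sigma(x_i,\cdot)$. The $l^q$ scheme returns $f_{\hat a}$, where $\hat a$ minimizes

$$
\frac1m\sum_{j=1}^m(f_a(x_j)-y_j)^2+\lambda\sum_{i=1}^m|a_i|^q . \tag{1}
$$

We study $\|\hat a\|_0$, the number of nonzero coefficients.

### 1.1 Problem setting

Lin, Zeng, Fang and Xu [9] showed that (1) attains the same almost optimal learning rate for all $q$, and suggested choosing $q$ by other criteria such as sparsity. Their discussion leaves this criterion unquantified. They regard $q=1$ as somewhat less sparse than $q<1$. They also warn that the $\lambda$ needed for generalization may be too small to produce sparsity at all. Indeed, their choice for $q=1$ has order $m^{-5/2}$.

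This leads to the following question. *When (1) is tuned to generalize almost optimally, how sparse is it, and how does the answer depend on $q$?*

Standard sparse recovery theory does not apply. The target has no sparse expansion, and neighboring columns of the kernel matrix are almost identical.

### 1.2 Related work and our contribution

Much of the theory of (1), such as [9, 11, 16, 17], concerns learning rates. Sparsity was proved in [3, 4] for schemes that use orthogonal empirical features in place of kernel translates. For (1) itself, Shi, Huang, Feng and Suykens [12] showed that, when $q<1$, the fraction of nonzero coefficients decays polynomially under suitable conditions.

We give matching upper and lower bounds for all $q$. The main case is $q=1$, and the main idea is a decoding argument. Each nonzero coefficient imposes an exact equation on the sample. With too many such equations, one could recover the fine positions of many inputs from the remaining data and a short description of the estimator. For independent inputs this is very unlikely.

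### 1.3 Organization

Section 2 states and discusses the results. Section 3 contains the proofs.

## 2. Sparsity of $l^q$ coefficient regularization learning

### 2.1 A brief review of the framework

The samples are drawn independently from a distribution $\rho$ on $[0,1]^d\times[-M,M]$, with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|_\rho$ for the $L^2(\rho_X)$ norm and $\pi_M$ for clipping to $[-M,M]$. As in [9], $\mathcal F^{r,c_0}$ consists of the functions whose derivatives of order $\lceil r\rceil-1$ are Hölder continuous with exponent $r+1-\lceil r\rceil$ and constant $c_0$.

We use the following conditions, where $\kappa\ge1$.

- **(H1)** $\rho_X$ has a density that is at most $\kappa$.
- **(H2)** This density is at least $1/\kappa$.
- **(H3)** $\operatorname{Var}(y\mid x)\ge1/\kappa$ almost surely.

Condition (H3) allows discrete outputs, including binary labels.

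Fix $0<\gamma<1/(d+1)$ and $\beta\ge3$. Throughout,

$$
m^{-(1-\gamma)/d}\le\sigma\le m^{-\gamma},\qquad \ell:=\log m,\qquad N:=\sigma^{-d}\ell^{d/2}. \tag{2}
$$

Constants $c,C>0$ may depend on $d,q,M,\kappa,\gamma,\beta$, and on $r,c_0$ where these appear. All statements are for $m$ larger than such a constant.

### 2.2 Sparsity analysis

Our main result gives the exact order of the number of terms. It assumes no smoothness of $f_\rho$.

**Theorem 1.** *Assume (H1)–(H3) and let $0<q<\infty$. With probability at least $1-1/m$, for all $m^{-\beta}\le\lambda\le m^{-9/4}$, every minimizer of (1) satisfies*

$$
cN\le\|\hat a\|_0\le CN\quad\text{if }0<q\le1,\qquad\qquad \|\hat a\|_0\ge m-m^{1-\gamma/2}\quad\text{if }q>1 .
$$

The next theorem identifies what the upper bound depends on.

**Theorem 2.**

*(a) Let $q<1$ and $\lambda\ge m^{-\beta}$. For any data, every local minimizer of (1) with objective value at most $M^2$ has at most $CN$ nonzero entries.*

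*(b) Let $q=1$ and assume only (H1). With probability at least $1-1/m$, we have $\|\hat a\|_0\le CN\ell^d$ for all $\lambda\ge m^{-\beta}$.*

*(c) Let $q=1$, assume (H1) and (H2), and let $\sigma^{-2d}\le m^{1-\gamma}$. With probability at least $1-1/m$ over the inputs, for every $\lambda\le m^{-9/4}$ there is an output vector in $[-M,M]^m$ for which $\|\hat a\|_0\ge c\sigma^{-2d}$.*

The same quantity $N$ controls the error.

**Theorem 3.** *Let $0<q\le1$ and $f_\rho\in\mathcal F^{r,c_0}$, with $\rho_X$ arbitrary. With probability at least $1-1/m$, for all $m^{-\beta}\le\lambda\le m^{-9/4}$, every minimizer of (1) satisfies*

$$
\|\pi_Mf_{\hat a}-f_\rho\|_\rho^2\le C\left(N^{-2r/d}+N\ell/m\right).
$$

### 2.3 Remarks

#### 2.3.1 Sparsity and learning rate

Take $\sigma=\sqrt\ell\,(\ell/m)^{1/(2r+d)}$. Under (H1)–(H3), every scheme with $q\le1$ then has squared error $O((\ell/m)^{2r/(2r+d)})$ and uses order $N=(m/\ell)^{d/(2r+d)}$ terms. The error is minimax up to the logarithm [5, Chapter 3].

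The number of terms is also minimal up to one logarithm. Clipped $n$-term expansions with centers in $[0,1]^d$ and polynomially bounded coefficients have a $1/m$-net of size $m^{Cn}$. The Hölder ball has $L^2$ entropy of order $\varepsilon^{-d/r}$. Reaching the above error on the whole ball with such expansions therefore requires $n\ge cN/\ell$.

#### 2.3.2 Role of the regularization parameter

For $q\le1$, the parameters in [9, Theorem 1] are $\sigma=m^{-1/(2r+d)}$ and $\lambda=M^2m^{-3+q/2}$. Theorem 1 covers them and gives order $m^{d/(2r+d)}\ell^{d/2}$ terms. So the possible conflict between sparsity and generalization raised in [9] does not occur under our conditions. Across the stated range, $\lambda$ changes the number of terms by at most a constant factor.

#### 2.3.3 $q$ and sparsity

The order of sparsity has a single transition, just above $q=1$. In this range, passing from the convex problem to a nonconvex one saves at most a constant factor. We do not determine the constants, nor whether the factor $\ell^d$ in Theorem 2(b) is necessary.

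### 2.4 Comparisons

#### 2.4.1 The case $q<1$

In [12], $\lambda$ trades a sparsity bound against a learning rate. For the Gaussian kernel we obtain the exact order of sparsity together with an almost minimax rate. Theorem 2(a) uses the second order optimality condition, in the manner of Chen, Xu and Ye [2]. Theorem 3 follows the error decomposition of [9, 16] and is included to make Section 2.3.1 self-contained.

#### 2.4.2 The case $q=1$

Under Gaussian noise, Stein's identity equates the expected support size of the lasso with its degrees of freedom [18]. That identity is unavailable for binary or noiseless outputs.

A related phenomenon is the self-regularization of maximum likelihood for Gaussian mixtures. Polyanskiy and Wu [10] proved it in one dimension by counting critical points of an analytic dual function, and we also work with such a function. Their deterministic bound is quadratic in the range of the data, which corresponds to $\sigma^{-2}$. Multivariate results are due to Han, Shen and Wu [6] and, for a randomly reweighted likelihood, to Jiang [7], who bounds the number of atoms by an effective dimension. These works treat positive mixtures with free centers. Here the coefficients are signed, the centers are the inputs, the width shrinks polynomially, and no randomization is added. By Theorem 2(c), no argument that is uniform over all output vectors can give our upper bounds for $q=1$.

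## 3. Proofs of Theorems 1–3

### 3.1 Reduction to level sets

Put $u_j=x_j/\sigma\in\Omega:=[0,1/\sigma]^d$ and $G=G_1$, and regard $f_a$ as a function of $u$. Let $\mathbf G=(G(u_i,u_j))_{i,j}$. Under (H1), $u_j$ has density at most $\kappa\sigma^d$. Cubes are parallel to the axes. The events and selections below can be taken universally measurable, by the usual projection and selection theorems.

Let $\mathcal G(A)$ be the set of finite sums $\sum c_iG(t_i,\cdot)$ with $t_i\in\mathbf R^d$ and $\sum|c_i|\le A$. Its elements are entire and satisfy

$$
|f(u+\mathrm iv)|\le Ae^{|v|^2}\qquad(u,v\in\mathbf R^d). \tag{3}
$$

Put $b=2+\beta/q$ and $B=m^b$. If $\lambda\ge m^{-\beta}$ and $a$ has objective value at most $M^2$, as every minimizer does, then $\|a\|_1\le m(M^2/\lambda)^{1/q}\le B$. For $f\in\mathcal G(B)$ define

$$
w_j=y_j-f(u_j),\qquad \eta_f=\sum_{j=1}^mw_jG(u_j,\cdot)\in\mathcal G(2mB).
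$$

**Proposition 1.** *Let $\hat a$ minimize (1), let $\lambda\ge m^{-\beta}$, and put $f=f_{\hat a}$.*

1. *If $q=1$ and $\hat a_i\ne0$, then $\eta_f(u_i)=\pm m\lambda/2$.*
2. *If $q>1$ and $\hat a_i=0$, then $\eta_f(u_i)=0$.*
3. *If $q\le1$ and $\lambda\le m^{-9/4}$, then $|\eta_f(u_i)|\le m^{-1/8}$ for all $i$.*

*Proof.* For the first two claims, differentiate in $a_i$. For the third, adding $t$ to $\hat a_i$ gives $2t\eta_f(u_i)/m\le t^2+\lambda|t|^q$. Take $t=\pm\sqrt\lambda$. ∎

We must therefore count the inputs on a level set of $\eta_f$. We use three published facts.

- **Remez inequality** [1]. If $E$ is a subset of positive volume of a cube $Q$ and $\deg p\le n$, then $\sup_Q|p|\le(4d|Q|/|E|)^n\sup_E|p|$.
- **Cartan's estimate** [8, Chapter I, Theorem 11]. Let $F$ be entire on $\mathbf C$, with $|F|\le e^T$ on $|\zeta|\le2e\varrho$ and $|F(0)|\ge e^{-T}$, where $T\ge1$. For $0<\vartheta\le1/10$, we have $|F|>\vartheta^{CT}$ on $|\zeta|\le\varrho$, outside discs of total radius at most $4\vartheta\varrho$.
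- **Eigenvalue bound** [15, Corollary 12.4]. For points at mutual distance at least $h$, where $0<h\le1$, the least eigenvalue of the kernel matrix of $G$ is at least $c\exp(-C/h^2)$.

**Lemma 1.** *(i) On a cube of side $h$, each $f\in\mathcal G(A)$ is within $A(2dh^2/D)^{D/2}$ of its Taylor polynomial of degree $D-1$ at the center.*

*(ii) Fix $\tau\ge1$ and a cube $Q$ of side $L\ge\sqrt\ell$. There is a linear map $T$ of rank at most $C_\tau(L\sqrt\ell)^d$ with $\sup_Q|f-Tf|\le Am^{-\tau}$ for all $A$ and $f\in\mathcal G(A)$. Moreover, $\mathcal G(B)$ contains an $m^{-\tau}$-net for the uniform norm on $Q$ of size at most $m^{C_\tau(L\sqrt\ell)^d}$.*

*Proof.* By (3) and Cauchy's inequality with radius $\sqrt{D/2}$, the $D$th directional derivatives of $f$ are at most $D!A(2e/D)^{D/2}$. This gives (i).

For (ii), cut $Q$ into at most $(2L/\sqrt\ell)^d$ cubes of side at most $\sqrt\ell$. On each, use (i) with $D=\lceil\max(2de^2,\tau)\ell\rceil$. To obtain the net, take a maximal $m^{-\tau}$-separated subset of $\mathcal G(B)$ and apply the map belonging to $\tau+b+1$. The images are $m^{-\tau}/2$-separated and lie in a ball of radius $2B$. Comparing volumes bounds their number. ∎

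**Lemma 2.** *Assume (H1). With probability at least $1-m^{-2}$, the following holds for all cubes $Q$, integers $D\ge2$, polynomials $p$ of degree less than $D$, and $\varepsilon>0$. If $\{u\in Q:|p(u)|\le\varepsilon\}$ has volume at most $m^{-3}$, then it contains fewer than $11D^d$ inputs.*

*Proof.* We use a ghost sample. Fix $D$, and put $n=D^d$ and $s=11n$. We may assume $s\le m$. Each set in question has probability at most $1/(2m^2)$. By Sauer's lemma, applied to cubes and to the two linear inequalities on $p/\varepsilon$, these sets cut out at most $(m^2+1)^{2n+2d}\le m^{9n}$ subsets of any $m^2$ points.

Let $P$ be the probability that one of the sets contains $u_1,\dots,u_s$. Extend these to $m^2$ independent points. With probability at least $P/2$, some set cuts out exactly the first $s$ points. Exchangeability gives $P/2\le m^{9n}/\binom{m^2}s$. Hence $\binom msP\le2m^{9n-s}=2m^{-2n}$. Sum over $D\ge2$. ∎

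### 3.2 Decoding estimate

Fix $\nu\ge1$ and put $\delta=m^{-2b-\nu-8}$. Tile $\mathbf R^d$ by cubes of side $\delta$, called *pixels*.

A *test scheme* of length $t$ and size $L\ge\sqrt\ell$ has a finite set $\Theta$ of keys. Each key $\theta$ specifies a cube $Q_\theta$ of side $L$ and an index set $I_\theta\subset\{1,\dots,m\}$. For each $\theta$, each $k\le t$ and each list of pixel centers $v_1,\dots,v_{k-1}$, the scheme specifies smooth functions $g_k,h_k$ and numbers $\xi_k,\zeta_k$. These may depend on the sample only through $(u_i)_{i\in I_\theta}$. We require:

- **(T1)** $g_k,h_k$ and their partial derivatives of order at most two are bounded by $m$, and $|g_k|,|h_k|\le\delta^2$ outside $Q_\theta$.
- **(T2)** $g_k,h_k$ and their gradients vanish at $v_1,\dots,v_{k-1}$.

The sample *passes* if there are $\theta$, $f\in\mathcal G(B)$ and $j_1,\dots,j_t\notin I_\theta$ such that, with $v_k$ the center of the pixel of $u_{j_k}$, the following hold for all $k$.

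- **(P1)** $|\sum_jw_jg_k(u_j)-\xi_k|\le m\delta^2$ and $|\sum_jw_jh_k(u_j)-\zeta_k|\le m\delta^2$.
- **(P2)** $|w_{j_k}g_k(u_{j_k})|\ge1/(2mB)$.
- **(P3)** On the pixel with center $v_k$, we have $h_k=\phi_kg_k$, where $\phi_k$ is smooth, $|\phi_k|\le m$, and $|\partial_i\phi_k|\ge1/m$ for some fixed coordinate $i$.

**Lemma 3.** *Under (H1), the sample passes with probability at most $|\Theta|\,m^{C_\nu(L\sqrt\ell)^d-\nu t}$.*

*Proof.* Put $\Delta=m^3B\delta^2\le1/(6mB)$, and suppose the sample passes. By (T1), (T2) and Taylor's formula, $|g_k|,|h_k|\le Cm\delta^2$ at $u_{j_1},\dots,u_{j_{k-1}}$. Since $|w_j|\le2B$, (P2) shows that the $j_k$ are distinct.

Choose $f^*$ within $\delta^2$ of $f$ on $Q_\theta$ from the net of Lemma 1. Put

$$
U_k=\xi_k-\sum_{j\notin\{j_1,\dots,j_k\}}(y_j-f^*(u_j))g_k(u_j),
$$

and define $V_k$ in the same way from $\zeta_k$ and $h_k$. By (T1), replacing $f$ by $f^*$ changes each summand by at most $2B\delta^2$. Thus (P1) gives

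$$
|U_k-w_{j_k}g_k(u_{j_k})|\le\Delta,\qquad |V_k-w_{j_k}h_k(u_{j_k})|\le\Delta .
$$

By (P2), $|U_k|\ge1/(3mB)$. By (P3), the point $u=u_{j_k}$ then satisfies

$$
g_k(u)\ne0,\qquad|h_k(u)/g_k(u)-V_k/U_k|\le6m^2B\Delta . \tag{4}
$$

Now fix $\theta$, $f^*$, the indices and the pixels. Let $E_k$ be the set of points of the $k$th pixel satisfying (4). Take it to be empty if $U_k=0$ or (P3) fails. Integration along coordinate $i$ gives $|E_k|\le12m^6B^2\delta^{d+1}$.

The set $E_k$ does not depend on the samples numbered $j_1,\dots,j_k$. Integrating out sample $j_1$, then $j_2$, and so on, we obtain

$$
\mathbf P\{u_{j_k}\in E_k\text{ for all }k\}\le(12\kappa\sigma^dm^6B^2\delta^{d+1})^t .
$$

There are at most $m^t(2/(\sigma\delta))^{dt}$ choices of indices and of pixels meeting $\Omega$. The product of these two bounds is at most $m^{-\nu t}$. Summing over $\theta$ and $f^*$ proves the lemma. ∎

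### 3.3 Level set estimation for arbitrary outputs

Partition $\Omega$ into equal cubes of side between $\sqrt\ell$ and $2\sqrt\ell$, called *cells*.

**Proposition 2.** *Assume (H1). With probability at least $1-2m^{-2}$, for all $f\in\mathcal G(B)$ and all real $z$ with $|z|\ge1/B$, each cell contains at most $C\ell^{2d}$ inputs with $\eta_f(u_i)=z$.*

*Proof.* We may assume $|z|\le2mB$. When working with a cell, we move its center to the origin. We first show that $\eta_f$ cannot be almost constant near a cell. The test functions are squares of polynomials, as in the classical lower bound for cubature nodes [14].

*Step 1: the scheme.* Take $\nu=1$, $n=\lceil A\ell\rceil$ and $t=\binom{n+d}d$, where $A$ is a large constant. Let $d\mu=\pi^{-d/2}e^{-|u|^2}du$. The Hermite polynomials $H_\alpha$ are orthogonal for $\mu$, with squared norms $2^{|\alpha|}\alpha!$.

If $\deg p\le n$ and $\int p^2d\mu=1$, Mehler's formula and Cauchy–Schwarz give

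$$
p(u)^2e^{-|u|^2}\le\omega^{-n}(1-\omega^2)^{-d/2}\exp\Big(-\frac{1-\omega}{1+\omega}|u|^2\Big),\qquad0<\omega<1. \tag{5}
$$

Given $v_1,\dots,v_{k-1}$, choose such a polynomial $p_k$ vanishing at these points. With $u^{(1)}$ the first coordinate, put

$$
g_k=p_k^2e^{-|u|^2},\qquad h_k=u^{(1)}g_k .
$$

Then (T2) holds, and so does (P3) on every pixel meeting $\Omega$.

Differentiating $pe^{-|u|^2/2}$, or multiplying it by a coordinate, raises the degree of $p$ by at most one and multiplies its norm by at most $\sqrt{2(n+1)}$. So (5) with $\omega=1-1/n$ bounds the derivatives in (T1) by a power of $n$, hence by $m$. With $\omega=1/3$, (5) gives $|g_k|,|h_k|\le e^{-n}\le\delta^2$ for $|u|\ge3\sqrt n$, provided $A$ is large. Thus (T1) holds with $L=6\sqrt n$.

A key consists of a cell and a multiple $z^*$ of $\delta^2$ with $|z^*|\le2mB$. Set $I_\theta=\emptyset$, $\xi_k=z^*$ and $\zeta_k=z^*\int u^{(1)}p_k^2d\mu$. We have $(L\sqrt\ell)^d\le CA^{d/2}\ell^d$, whereas $t\ge A^d\ell^d/d!$. By Lemma 3, we can fix $A$ so that the sample passes with probability at most $m^{-2}$. Assume that it does not pass, and that the conclusion of Lemma 2 holds.

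*Step 2: $\eta_f$ is not flat.* We claim that

$$
\varepsilon_0:=\max\{|\eta_f(s)-z|:s\in\mathbf C^d,\ |s_i|\le\sqrt\ell\}\ge m^{-C}. \tag{6}
$$

Define $\Lambda(P)=\sum_jw_je^{-|u_j|^2}P(u_j)-z\int P\,d\mu$. The Hermite generating function gives

$$
\eta_f(s)-z=\sum_\alpha\Lambda(H_\alpha)s^\alpha/\alpha! .
$$

By Cauchy's inequality, $|\Lambda(H_\alpha)|/\|H_\alpha\|_{L^2(\mu)}\le\varepsilon_0(|\alpha|/(2\ell))^{|\alpha|/2}$. Hence $|\Lambda(P)|\le\varepsilon_0m^C\|P\|_{L^2(\mu)}$ whenever $\deg P\le2n+1$.

Gaussian hypercontractivity gives $\|p_k\|_{L^8(\mu)}\le7^{n/2}$, so $p_k^2$ and $u^{(1)}p_k^2$ have $L^2(\mu)$ norms at most $m^C$. If (6) failed with a sufficiently large constant, we would therefore have

$$
|\Lambda(p_k^2)|,\ |\Lambda(u^{(1)}p_k^2)|\le\delta^2
$$

for every possible $p_k$. Since $|\int u^{(1)}p_k^2d\mu|\le\sqrt{2(n+1)}$, this gives (P1) when $|z^*-z|\le\delta^2$. It also gives $|\sum_jw_jg_k(u_j)|\ge1/(2B)$. So we could choose $j_1,j_2,\dots,j_t$ in turn to satisfy (P2), and the sample would pass. This proves (6).

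*Step 3: counting.* Let $F(s)=\eta_f(\sqrt\ell\,s)-z$. By (3), $|F|\le m^C$ on the complex ball $|s|\le12\sqrt d$. Start at a point supplied by (6), and apply Cartan's estimate in each coordinate in turn, with $\varrho=2$ and $\vartheta=1/10$. The exceptional discs cannot cover $[-1,1]$. We thus reach a real point of $[-1,1]^d$ where $|F|\ge m^{-C}$.

Apply the estimate on each line through this point, with $\varrho=2\sqrt d$ and $\vartheta=m^{-4}$, and integrate in polar coordinates. For some $\varepsilon=e^{-C\ell^2}$, the part of the cell where $|\eta_f-z|\le2\varepsilon$ has volume at most $C\ell^{d/2}m^{-4}\le m^{-3}$.

By Lemma 1(i), $\eta_f-z$ is within $\varepsilon$ on the cell of a polynomial $p$ of degree less than $\lceil\ell^2\rceil$. Within the cell,

$$
\{\eta_f=z\}\subset\{|p|\le\varepsilon\}\subset\{|\eta_f-z|\le2\varepsilon\}.
$$

Lemma 2 finishes the proof. ∎

### 3.4 Level set estimation for noisy outputs

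Put $R=\ell^2$. Partition $\Omega$ into equal cubes of side between $R$ and $2R$, called *blocks*. A block $Q$ is *interior* if the concentric cube $Q'$ of side $L=8\sqrt d\,R$ lies in $\Omega$.

**Lemma 4.** *Assume (H2) and (H3). With probability at least $1-m^{-2}$, for every $f\in\mathcal G(B)$, every ball of radius $R^{-4}/2$ in $\Omega$ contains at least $m^{\gamma/2}$ inputs with $|w_j|\ge c$.*

*Proof.* Each such ball contains one of the at most $m$ grid cubes of side $R^{-5}$ in $\Omega$. On each grid cube, Lemma 1 gives a $1/m$-net of size $m^{C\ell^d}$.

For any real $a$, (H3) implies $\mathbf P\{|y-a|\ge(2\kappa)^{-1/2}\mid x\}\ge1/(8\kappa M^2)$. So, for a fixed cube and net element, the expected number of inputs in the cube with a residual of this size is at least $cm\sigma^dR^{-5d}\ge2m^{\gamma/2}$. By Chernoff's bound, the number is below $m^{\gamma/2}$ with probability at most $\exp(-m^{\gamma/2}/4)$. Take a union bound. ∎

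**Proposition 3.** *Assume (H1)–(H3). With probability at least $1-3m^{-2}$, for all $f\in\mathcal G(B)$ and all $z\in\mathbf R$, each interior block contains at most $C(R\sqrt\ell)^d$ inputs with $\eta_f(u_i)=z$.*

*Proof.* Let $n=\lceil AR\sqrt\ell\rceil$ with $A$ a large constant, and put

$$
s=\binom{n+d}d,\qquad t=\Big\lfloor\frac s{2(d+2)^2}\Big\rfloor,\qquad\nu=5(d+2)^2 .
$$

Assume the conclusions of Lemmas 2 and 4. Suppose $\eta_f=z$ at a set $S$ of $11(n+1)^d$ inputs in an interior block $Q$, whose center we move to the origin. We show that the sample then passes a test scheme.

*Step 1: a space of localized functions.* By Lemma 2 and the Remez inequality, $\sup_Q|p|\le m^{4n}\max_S|p|$ for $\deg p\le n$. The absolute values of the coefficients of $p$ sum to at most $C^n\sup_{[-1,1]^d}|p|$, hence to at most $m^{5n}\max_S|p|$.

Choose $s$ points of $S$, with index set $I$, maximizing the absolute determinant of $W=(u_i^\alpha)_{i\in I,|\alpha|\le n}$. Cramer's rule gives $\max_S|p|\le s\max_{i\in I}|p(u_i)|$, so $\|W^{-1}\|\le m^{6n}$. The expansion

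$$
G(u,u')=e^{-|u|^2-|u'|^2}\sum_\alpha\frac{2^{|\alpha|}}{\alpha!}u^\alpha u'^\alpha
$$

shows that the least eigenvalue of $\mathbf G_{II}$ is at least $e^{-2dR^2}n^{-n}m^{-12n}$. Since $n\ell=o(R^2)$, every $g=\sum_{i\in I}c_iG(u_i,\cdot)$ satisfies

$$
\sum_{i\in I}|c_i|\le e^{3dR^2}\|g\|_\infty, \tag{7}
$$

where the supremum is over $\mathbf R^d$. Call this $s$-dimensional space $\mathcal V_I$.

Let $g\in\mathcal V_I$ have $\|g\|_\infty=1$. By (7), $|g|\le e^{-dR^2}$ at distance at least $2\sqrt d\,R$ from $Q$. By (3) and the three lines theorem, $|g(u+\mathrm iv)|\le e^{4dR|v|}$ for $|v|\le R$. Cauchy's inequality then gives

$$
\|\partial^\alpha g\|_\infty\le CR^{|\alpha|}\qquad(|\alpha|\le3). \tag{8}
$$

*Step 2: the scheme.* A key is a pair $\theta=(Q,I)$ with $Q$ interior and $|I|=s$. Set $Q_\theta=Q'$, $I_\theta=I$ and $\xi_k=\zeta_k=0$. If some $u_i$ with $i\in I$ lies outside $Q$, or if (7) fails, take all test functions to be zero.

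Otherwise, given $v_1,\dots,v_{k-1}$, choose $g_k=g\in\mathcal V_I$ with $\|g\|_\infty=1$ such that:

- $\sum c_i=0$ and $\sum c_iu_i=0$;
- $g$ and its derivatives of order at most two vanish at $v_1,\dots,v_{k-1}$;
- $g$ vanishes on $(4\sqrt d)^{-1}\mathbf Z^d\cap Q'$.

These are at most $s/2+CR^d<s$ linear conditions, so $g$ exists.

Let $u^0$ maximize $|g|$. It lies at distance at least $R$ from the complement of $Q'$, so $g$ has a zero within distance $1/8$ of $u^0$. Let $\mathbf e$ be the unit vector pointing from $u^0$ to that zero. Define

$$
h_k=\partial_{\mathbf e}g+2(\mathbf e\cdot u)g=\sum_{i\in I}2c_i(\mathbf e\cdot u_i)G(u_i,\cdot)\in\mathcal V_I .
$$

The first expression gives $|h_k|\le CR$ on $Q'$. The second gives $|h_k|\le CRe^{-dR^2}$ outside $Q'$. So (8) yields (T1), and (T2) holds by construction.

*Step 3: the sample passes.* Use the key from Step 1. The coefficients of $g_k$ sum to zero, so

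$$
\sum_jw_jg_k(u_j)=\sum_{i\in I}c_i\eta_f(u_i)=z\sum_{i\in I}c_i=0 .
$$

The same holds for $h_k$. This is (P1).

Let $\chi(\tau)=\log|g(u^0+\tau\mathbf e)|$. Then $\chi(0)=\chi'(0)=0$, and $\chi$ first reaches $-\log2$ at some $\tau\le1/8$. Taylor's formula gives an intermediate point $u^*$ at which $|g|\ge1/2$ and $\partial_{\mathbf e}^2\log|g|\le-88$. The ratio

$$
\phi_k=h_k/g=\partial_{\mathbf e}\log|g|+2\mathbf e\cdot u
$$

therefore satisfies $\partial_{\mathbf e}\phi_k(u^*)\le-86$.

By (8), on the ball of radius $R^{-4}$ about $u^*$ we have $|g|\ge1/4$ and $|\phi_k|\le CR$, and the second derivatives of $\phi_k$ are at most $CR^3$. Hence $|\partial_i\phi_k|\ge1/\sqrt d$ throughout this ball for some $i$.

Since $s<m^{\gamma/2}$, Lemma 4 supplies $j_k\notin I$ with $|u_{j_k}-u^*|\le R^{-4}/2$ and $|w_{j_k}|\ge c$. This index satisfies (P2) and (P3). Choosing $j_1,\dots,j_t$ in turn, we see that the sample passes.

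Finally, $|\Theta|\le m^{s+1}$ and $\nu t\ge2s$. By Lemma 3, passing has probability at most $m^{1+C(R\sqrt\ell)^d-s}$, with $C$ independent of $A$. As $s\ge A^d(R\sqrt\ell)^d/d!$, this is at most $m^{-2}$ for large $A$. ∎

### 3.5 Lower bound estimation

**Proposition 4.** *Assume (H2) and (H3). With probability at least $1-2m^{-2}$, every $a$ with $\|a\|_1\le B$ and $\max_i|\eta_{f_a}(u_i)|\le m^{-1/8}$ has $\|a\|_0\ge cN$.*

*Proof.* Let $\varepsilon=\gamma/(3d+2)$. By Chernoff's bound on a grid, with probability at least $1-m^{-2}$ every ball of radius $m^{-3\varepsilon}$ in $\Omega$ contains at least $m^\varepsilon$ inputs. Condition on such inputs.

Partition $\Omega$ into cubes $Q$ of side between $K\sqrt\ell$ and $2K\sqrt\ell$, with $K$ a large constant. In the cube of side $\sqrt\ell$ concentric with $Q$, choose inputs $v_1,\dots,v_t$ at mutual distance at least $C_1/\sqrt\ell$, where $c\ell^d\le t\le\ell^d$. For large $C_1$, the eigenvalue bound gives functions

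$$
g_k=\sum_lc_{kl}G(v_l,\cdot),\qquad g_k(v_l)=\mathbf 1_{k=l},\qquad\sum_l|c_{kl}|\le m^{\varepsilon/2}.
$$

Let $J_k$ consist of $\lceil m^\varepsilon\rceil$ indices with $|u_j-v_k|\le m^{-3\varepsilon}$. These sets are disjoint; call their union $J$. Each $g_k$ is $m^{\varepsilon/2}$-Lipschitz. Together with the hypothesis on $a$, this gives

$$
\Big|\sum_{j\in J}y_jg_k(u_j)-\sum_{j\in J_k}y_j\Big|\le1,\qquad\Big|\sum_j(y_j-f_a(u_j))g_k(u_j)\Big|\le1 .
$$

Suppose $f_a$ has at most $s=\lfloor\varepsilon t/(4b+24)\rfloor$ terms centered in $Q$. Delete its other terms, and round the remaining coefficients toward zero to multiples of $m^{-4}$. The result $f^*$ belongs to a family of at most $m^{(b+6)s}\le m^{\varepsilon t/4}$ functions determined by the inputs.

For $u_i\notin Q$ we have $G(u_i,u)G(v_l,u)\le m^{-(K-1)^2/8}$ for all $u$. So, for large $K$, $|\sum_j(f_a-f^*)(u_j)g_k(u_j)|\le1$. Consequently, for all $k\le t$,

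$$
\Big|\sum_{j\in J_k}y_j+\sum_{j\notin J}y_jg_k(u_j)-\sum_jf^*(u_j)g_k(u_j)\Big|\le3 .
$$

Fix $f^*$ and condition also on the outputs outside $J$. These $t$ events are then independent. By (H3) and the Berry–Esseen theorem, each has probability at most $Cm^{-\varepsilon/2}$. The union over $Q$ and $f^*$ has probability at most $m^{1+\varepsilon t/4}(Cm^{-\varepsilon/2})^t\le m^{-2}$.

Outside this event, each of the at least $c(\sigma\sqrt\ell)^{-d}$ cubes carries at least $c\ell^d$ terms. ∎

### 3.6 Sparsity and learning rate analysis

*Proof of Theorem 2(a).* Let $a$ be such a local minimizer, so $\|a\|_1\le B$. For a unit vector $v$ supported on the support of $a$, the second order condition gives

$$
\frac2m\sum_jf_v(u_j)^2\ge\lambda q(1-q)\sum_{a_i\ne0}|a_i|^{q-2}v_i^2\ge q(1-q)m^{-\beta}B^{-2}.
$$

Take the map $T$ of Lemma 1 on $\Omega$ with $\tau=\beta+b+1$. Its rank is at most $CN$. If $\|a\|_0$ exceeds this rank, we can choose $v$ with $Tf_v=0$. The left side is then at most $2m^{1-2\tau}$, a contradiction. ∎

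*Proof of Theorem 2(b).* Apply Propositions 1 and 2 with $z=\pm m\lambda/2$, and sum over the at most $(\sigma\sqrt\ell)^{-d}$ cells. ∎

*Proof of Theorem 1.* For $q\le1$, the lower bound follows from Propositions 1 and 4. For $q<1$, the upper bound is Theorem 2(a).

Let $q=1$. By Propositions 1 and 3, the interior blocks carry at most $C(\sigma R)^{-d}(R\sqrt\ell)^d=CN$ terms. The other blocks lie within distance $CR$ of the boundary of $\Omega$. By Proposition 2, they carry at most $CR\sigma^{1-d}\ell^{2d}=o(N)$ terms.

Let $q>1$. By Propositions 1 and 3 with $z=0$, at most $CN$ inputs in interior blocks have zero coefficient. By (H1) and Chernoff's bound, with probability at least $1-m^{-2}$ the other blocks contain at most $Cm^{1-\gamma}R$ inputs. By (2), the total is at most $m^{1-\gamma/2}$.

In each case the exceptional probabilities sum to less than $1/m$. ∎

*Proof of Theorem 2(c).* Put $\Gamma=1/\sigma$. With probability at least $1-1/m$, the inputs are distinct and every point of $\Omega$ is within $1/(\ell\Gamma)$ of an input. Let $Q_1$ and $Q_0$ be concentric with $\Omega$, of sides $\Gamma/2$ and $\Gamma/4$.

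We first construct an almost constant dual function. For $g\in\mathcal G(1)$ and $t\in Q_1$, put $F=g\,G(t,\cdot)$ and $A=\|F\|_\infty\ge|g(t)|$. Suppose $A>e^{-\Gamma^2/16}$. Then the maximum is attained in $\Omega$. The three lines theorem gives $|F(u+\mathrm iv)|\le Ae^{3\Gamma|v|}$ for $|v|\le\Gamma$, so $|\nabla F|\le C\Gamma A$. Hence some input has $|g(u_j)|\ge A/2$. In all cases,

$$
|g(t)|\le2\max_j|g(u_j)|+e^{-\Gamma^2/16}.
$$

Let $\chi_j=\pi^{-d/2}\int_{Q_1}G(t,u_j)\,dt\in[0,1]$. Integration gives

$$
\langle a,\chi\rangle\le\Gamma^d\big(\|\mathbf Ga\|_\infty+e^{-\Gamma^2/16}\|a\|_1\big)\qquad(a\in\mathbf R^m).
$$

By convex separation, there is $w$ with $\|w\|_1\le\Gamma^d$ and $\|\chi-\mathbf Gw\|_\infty\le\Gamma^de^{-\Gamma^2/16}$. Also $\chi_j\ge1-de^{-\Gamma^2/64}$ when $u_j\in Q_0$. After dividing $w$ by $1+\Gamma^de^{-\Gamma^2/16}$, we have $\|\mathbf Gw\|_\infty\le1$, and $(\mathbf Gw)_j\ge1-e^{-\Gamma^2/100}$ when $u_j\in Q_0$.

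Choose at least $c\Gamma^{2d}$ inputs in $Q_0$ at mutual distance at least $C_1/\Gamma$, with index set $I$. For large $C_1$, the least eigenvalue of $\mathbf G_{II}$ is at least $e^{-\Gamma^2/200}$. Consider the vectors $v$ supported on $I$ with

$$
\sum_{i\in I}(\mathbf Gv)_i=0,\qquad\|\mathbf G(w+v)\|_\infty\le1 .
$$

They satisfy $(\mathbf Gv)_i\le e^{-\Gamma^2/100}$ on $I$. Hence $\|\mathbf G_{II}v\|_1\le2me^{-\Gamma^2/100}$ and $\|v\|_2\le1$. So they form a nonempty polytope. At a vertex $v$, at least $|I|-1$ entries of $\mathbf G(w+v)$ equal $\pm1$.

Let $a$ have sufficiently small nonzero entries at these indices, with the same signs, and zeros elsewhere. Then $y=\mathbf Ga+\frac{m\lambda}2(w+v)$ lies in $[-M,M]^m$, and $a$ satisfies the optimality conditions of (1). It is the unique minimizer because $\mathbf G$ is invertible. ∎

*Proof of Theorem 3.* We return to the variable $x$, and write $\mathcal E_{\mathbf z}$ for the empirical squared error.

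*Approximation error.* Extend $f_\rho$ to a compactly supported function of comparable Hölder norm. Convolve it with a dilated Schwartz function whose Fourier transform equals one near zero and is supported in $|\xi|\le\sqrt\ell/\sigma$. By Taylor's formula, the result $f_0$ satisfies $|f_0-f_\rho|\le CN^{-r/d}$ on $[0,1]^d$. Its squared norm in the reproducing kernel Hilbert space of $G_\sigma$ is at most

$$
C\sigma^{-d}\int|\hat f_0(\xi)|^2e^{\sigma^2|\xi|^2/4}d\xi\le C\sigma^{-d}m^{1/4}.
$$

*Hypothesis error.* It follows that $(f_0(x_j))_j=\mathbf G^{1/2}v$ with $\|v\|_2^2\le C\sigma^{-d}m^{1/4}$. Project $v$ onto the eigenspaces of $\mathbf G$ with eigenvalue at least $m^{-1/4}$, and apply $\mathbf G^{-1/2}$ there. The resulting vector $a$ depends only on the inputs and satisfies

$$
\sum_j(f_a-f_0)^2(x_j)\le C\sigma^{-d},\qquad\|a\|_2^2\le m^{3/2},\qquad\lambda\sum_i|a_i|^q\le\lambda m^{1+q/4}\le\frac1m .
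$$

Compare $\hat a$ with $a$ in (1), and bound the cross term by Hoeffding's inequality conditionally on the inputs. With probability at least $1-m^{-2}$,

$$
\mathcal E_{\mathbf z}(\pi_Mf_{\hat a})-\mathcal E_{\mathbf z}(f_\rho)\le\frac2m\sum_j(f_a-f_\rho)^2(x_j)+\frac{C\ell}m\le C\Big(N^{-2r/d}+\frac Nm\Big).
$$

*Sample error.* By Lemma 1, $f_{\hat a}$ is uniformly within $1/m$ of a fixed linear space of dimension at most $CN$. By [5, Theorems 9.4, 9.5 and 11.4], with probability at least $1-m^{-2}$, every $g$ in that space satisfies

$$
\|\pi_Mg-f_\rho\|_\rho^2\le2\big(\mathcal E_{\mathbf z}(\pi_Mg)-\mathcal E_{\mathbf z}(f_\rho)\big)+CN\ell/m .
$$

Combining the last two displays proves the theorem. ∎
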